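# A Smooth Counterexample and the Critical Step-Size Exponent for a Discrete Recursive Method in Elliptic Stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Jiang proved that a recursive scheme based on the stochastic maximum principle has first-order cost error, under hypotheses on the scheme's own output. We study how far those hypotheses can be relaxed. We construct a uniformly elliptic problem in $\mathbb R^3$ with controlled diffusion, a compact control set, smooth data, a smooth value function and optimal control zero. Its Bellman Hamiltonian is strongly convex in the control at each time before the horizon, though not uniformly in time. On every fine grid the scheme has exactly one solution, and its cost error stays above a positive constant. We then consider uniformly elliptic problems with a compact control set, smooth bounded data and value function, a smooth interior optimal feedback, and convexity modulus $c$. For time step $\tau$ and any $\gamma\in(0,1)$, the cost error is $O(\tau)$ uniformly in $c\ge\tau^{1-\gamma}$, while convergence can fail for $c\le\tau^{1+\gamma}$.

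## 1. Introduction

Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space, and let $U\subset\mathbb R^m$ be compact and convex. A progressively measurable $U$-valued control $u$ determines the state
$$dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dW_t,\qquad X_0=x_0\in\mathbb R^n,\tag{1.1}$$
and the cost
$$J(u)=\mathbb E\Big[\int_0^Tf(t,X_t,u_t)\,dt+h(X_T)\Big].\tag{1.2}$$
We write $u^*$ for a minimizer of $J$.

The discrete recursive method of Hu and Jiang [8] runs backward on a grid of step $\tau=T/N$. At each time it computes an adjoint field and a feedback from the first-order condition of the stochastic maximum principle. The algorithm agrees with one of Fu, Zhao and Zhou [5], and deterministic controls had been treated in [6].

Theorem 4.4 of [8] bounds the cost error of the resulting control $u^N$ by $C\tau$. Besides smoothness of the data and of the optimal feedback, it makes two assumptions on the numerical solution: $C_b^4$ bounds, and a strong monotonicity inequality called (A2).

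One might expect these two assumptions to be technical. Dynamic programming on the Euler chain approximates the optimal value for Lipschitz data with no convexity at all [10, 12]. However, other results on discretized forward-backward systems also need structural conditions. For example, [9] uses a Lipschitz feedback map and weak coupling, and [18] uses a contraction condition. Non-convergence of deep BSDE algorithms for control problems has been observed numerically [1, 14], but there it concerns the training of a network. To our knowledge, no smooth elliptic problem was known on which the recursion of [8] is uniquely solvable, is solved exactly, and fails to converge.

We prove two results. Both concern uniformly elliptic problems with smooth bounded data, a smooth value function and a smooth interior optimal feedback. Let $c$ be the modulus of convexity of the Bellman Hamiltonian in the control, and fix $\gamma\in(0,1)$.

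1. There is a family of such problems in $\mathbb R^3$, with derivative bounds independent of $c\in[0,1]$, whose cost error is at least a fixed positive number whenever $\tau$ is small and $c\le\tau^{1+\gamma}$. The member $c=0$ is a single problem, strongly convex at every $t<T$, on which the method does not converge (Theorem 4.1).
2. If $\tau$ is small and $c\ge\tau^{1-\gamma}$, every solution of the scheme has cost error at most $C\tau$, with $C$ independent of $c$. No regularity or monotonicity of the numerical solution is assumed (Theorem 4.2).

The failure arises because the computed adjoint need not be a gradient. In our example the control only rotates the noise, so it has no effect on the law of the state. The first-order condition nevertheless responds to the curl of the computed adjoint. Truncation creates a curl of size $O(\tau)$, and the feedback amplifies it to order one.

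Several ideas are borrowed. The amplification is modelled on dynamo theory, where idle periods that let diffusion remove unwanted modes go back to Backus [2]; see also [15]. Passing a signal through infinitely many frequencies in finite time appears in Miller [13] and in Coiculescu and Palasek [3]. The positive result uses the discrete parametrix of Konakov and Mammen [11], and Yomdin's reduction of near-critical sets to semialgebraic ones [17].

Section 2 collects three estimates. Section 3 describes the scheme and the example. Section 4 states and proves the main results, and Section 5 concludes.

## 2. Preliminaries

Throughout, $t_i=i\tau$, $N\ge3$ and $\tau\le1$. We use the following notation.

- $\|\cdot\|$ is the supremum norm, and $C_b^\infty$ is the set of smooth functions that are bounded together with all their derivatives.
- $g_s$ is the density of $N(0,sI)$, and $G_s\varphi=g_s*\varphi$.
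- Given $0<\nu\le\Lambda$, $\mathcal K$ is the set of pairs $(\mu,A)$ with $|\mu|\le\Lambda$ and $\nu I\le A\le\Lambda I$.
- $\mathcal N^{\mu,A}\varphi(x)=\mathbb E\varphi(x+Z)$, where $Z\sim N(\tau\mu,\tau A)$.
- $\bar g_r=g_{4\Lambda r}$ and $\|\varphi\|_*=\sup_{0<r\le T}\sqrt r\,\big\|\bar g_r*|\varphi|\big\|$.

Note that $\|\varphi\|_*\le\sqrt T\|\varphi\|$ and $\big\|\bar g_r*|\varphi|\big\|_*\le\|\varphi\|_*$.

The first lemma is the standard Gronwall inequality with a singular kernel.

**Lemma 2.1.** Suppose $y_l,z_l\ge0$ and $y_l\le z_l+C_0\tau\sum_{j<l}t_{l-j}^{-1/2}y_j$ for $1\le l\le N'$, where $N'\le N$. Then
$$y_l\le z_l+C\tau\sum_{j<l}t_{l-j}^{-1/2}z_j,\qquad C=C(C_0,T).$$

**Proof.** Substitute the inequality into itself and use $\tau\sum_{j<q<l}t_{l-q}^{-1/2}t_{q-j}^{-1/2}\le\pi$. Then apply the ordinary discrete Gronwall inequality. ∎

**Lemma 2.2.** Let $A_l(x)$ be $\Lambda$-Lipschitz symmetric matrix fields with $\nu I\le A_l\le\Lambda I$. Put
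$$\mathcal T_l\varphi(x)=(\mathcal N^{0,A_l(x)}\varphi)(x),\qquad\mathcal S_{j,l}=\mathcal T_j\cdots\mathcal T_{l-1},\qquad\mathcal S_{l,l}=I.$$
For $i<l$, $r=t_{l-i}$, $(\mu,A)\in\mathcal K$ and bounded Borel $\varphi$,
$$|D^\alpha\mathcal N^{\mu,A}\mathcal S_{i+1,l}\varphi|\le\begin{cases}Cr^{-1/2}\,\bar g_r*|\varphi|,&\alpha=0,1,\\ Cr^{-1}(\log N)\,\bar g_r*|\varphi|,&\alpha=2,\end{cases}$$
where $C=C(n,\nu,\Lambda,T)$.

**Proof.** Let $g(\Sigma,\cdot)$ be the centered Gaussian density with covariance $\Sigma$. If $\nu rI\le\Sigma\le\Lambda rI$, then
$$|D^\alpha g(\Sigma,z)|\le Cr^{-(n+\alpha)/2}e^{-|z|^2/(4\Lambda r)}.\tag{2.1}$$
Put $\Sigma_{j,l}(y)=\tau\sum_{q=j}^{l-1}A_q(y)$. Let $\tilde{\mathcal S}_{j,l}$ have kernel $g(\Sigma_{j,l}(y),y-x)$, with $\tilde{\mathcal S}_{l,l}=I$. The operator $\mathcal E_{j,l}=\mathcal T_j\tilde{\mathcal S}_{j+1,l}-\tilde{\mathcal S}_{j,l}$ has kernel
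$$g\big(\tau A_j(x)+\Sigma_{j+1,l}(y),y-x\big)-g\big(\tau A_j(y)+\Sigma_{j+1,l}(y),y-x\big).$$
The two covariances differ by at most $C\tau|x-y|$, and $\partial_\Sigma g=\frac12D^2g$. By (2.1), this kernel is bounded in modulus by $C\tau t_{l-j}^{-1/2}\bar g_{t_{l-j}}(x-y)$.

Telescoping gives
$$\mathcal S_{i+1,l}=\tilde{\mathcal S}_{i+1,l}+\sum_{j=i+1}^{l-1}\mathcal S_{i+1,j}\mathcal E_{j,l}.$$
The kernel of $\mathcal N^{\mu,A}\tilde{\mathcal S}_{i+1,l}$ is $g(\tau A+\Sigma_{i+1,l}(y),y-x-\tau\mu)$. By (2.1), its $x$-derivatives of order $\alpha$ are bounded by $Cr^{-\alpha/2}\bar g_r(x-y)$.

Fix $i$. Since $\bar g_r*\bar g_s=\bar g_{r+s}$, induction on $l$ bounds the kernel of $D^\alpha\mathcal N^{\mu,A}\mathcal S_{i+1,l}$ by $M_l\,\bar g_{t_{l-i}}(x-y)$, where
$$M_l\le Ct_{l-i}^{-\alpha/2}+C\tau\sum_{i<j<l}t_{l-j}^{-1/2}M_j.$$
Apply Lemma 2.1. The sum $\tau\sum_{i<j<l}t_{l-j}^{-1/2}t_{j-i}^{-\alpha/2}$ is at most $C$ for $\alpha\le1$, and at most $Cr^{-1/2}\log N$ for $\alpha=2$. ∎

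The next lemma bounds the $x$-gradient of a function along an arbitrary Borel selection of near-critical points in another variable.

**Lemma 2.3.** Let $\Phi(x,v)$ be smooth on $\mathbb R^n\times\{v\in\mathbb R^m:|v|\le\nu\}$, with derivatives of order $q+1$ bounded by $M$. Let $0<\epsilon\le\varrho\le\min(1,\nu)$ and $\varrho^q\le\epsilon\theta$. Suppose a Borel map $v(x)$ satisfies, for all $x$,
$$|v(x)|\le\epsilon,\qquad|\Phi_v(x,v(x))|\le\theta,\qquad|\Phi(x,v(x))|\le\epsilon\theta.$$
Then $\|\Phi_x(\cdot,v(\cdot))\|_*\le C\epsilon\theta/\varrho$, where $C=C(n,m,q,M,\Lambda,T)$.

**Proof.** It suffices to treat $\varphi(x)=\Phi_{x_1}(x,v(x))$. Fix $x$, and let $\Pi(s,v)$ be the Taylor polynomial of degree $q$ of $\Phi(x+se_1,v)$ at $(0,0)$. For $0\le s\le\varrho$ and $|v|\le\epsilon$, the remainder and its gradient are at most $C\varrho^q\le C\epsilon\theta$. Hence, for a suitable $C$, the compact set
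$$Z_s=\{v:\ |v|\le\epsilon,\ |\Pi_v(s,v)|\le C\theta,\ |\Pi(s,v)|\le C\epsilon\theta\}$$
contains $v(x+se_1)$. Let $\bar v(s)$ be the lexicographically least maximizer of $|\Pi_s(s,\cdot)|$ on $Z_s$.

By the Tarski–Seidenberg theorem, the maps $s\mapsto(\bar v(s),\Pi(s,\bar v(s)))$ belong to one semialgebraic family depending only on $m$ and $q$. Its parameters are $\varrho$, the coefficients of $\Pi$ and the three thresholds.

We use the uniform monotonicity theorem [4, Chapters 3 and 7]. For a semialgebraic family of maps on intervals, it gives a number $N_*$ such that, after at most $N_*$ points are removed, each member is $C^1$ with monotone components on every remaining interval. On those intervals
$$\Pi_s(s,\bar v)=\frac d{ds}\Pi(s,\bar v)-\Pi_v(s,\bar v)\cdot\bar v'.$$
Each term on the right has $L^1$ norm at most $C\epsilon\theta$. Therefore
$$\int_0^\varrho|\varphi(x+se_1)|\,ds\le\int_0^\varrho|\Pi_s(s,\bar v(s))|\,ds+C\epsilon\theta\le C\epsilon\theta.$$

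Cut every line parallel to $e_1$ into intervals of length $\varrho$. The suprema over these intervals of the one-dimensional Gaussian factor of $\bar g_r$ sum to at most $C(r^{-1/2}+\varrho^{-1})$. Integrating in the other variables gives $\sqrt r\,\bar g_r*|\varphi|\le C\epsilon\theta/\varrho$. ∎

## 3. The discrete recursive method

We work under the following assumptions, for some $\nu>0$.

**(H1)** The functions $b,\sigma,f,h$ belong to $C_b^\infty$, and $\sigma\sigma^\top\ge\nu I$.

**(H2)** There are $V,\phi^*\in C_b^\infty$ with $V(T,\cdot)=h$, such that $U$ contains the closed ball of radius $\nu$ about each $\phi^*(t,x)$, and
$$F(t,x,u):=V_t+\tfrac12\operatorname{tr}(\sigma\sigma^\top D^2V)+\langle b,\nabla V\rangle+f\ \ge0,$$
with equality at $u=\phi^*(t,x)$.

Thus $F$ is the Bellman Hamiltonian minus its minimum over $u$. Itô's formula shows that the feedback $\phi^*$ is optimal and that
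$$J(u)-J(u^*)=\mathbb E\int_0^TF(t,X_t,u_t)\,dt.\tag{3.1}$$
We say that the problem has *modulus $c$* if $F_{uu}\ge cI$ everywhere.

### 3.1 The scheme

Let $H(t,x,P,Q,u)=\langle P,b\rangle+\operatorname{tr}(Q^\top\sigma)+f$. The following is Scheme 3.4 of [8], written for general $d$.

**Scheme 3.1.** Put $P_N=\nabla h$. For $i=N-1,\dots,0$ and $x\in\mathbb R^n$, find $P_i(x)$, $Q_i(x)$ and $\phi_i(x)\in U$ such that
$$\begin{aligned}
&X'=x+\tau b(t_i,x,\phi_i(x))+\sigma(t_i,x,\phi_i(x))\Delta W,\qquad\Delta W\sim N(0,\tau I),\\
&Q_i(x)=\tau^{-1}\mathbb E[P_{i+1}(X')\Delta W^\top],\\
&P_i(x)=\mathbb E[P_{i+1}(X')]+\tau H_x(t_i,x,P_i(x),Q_i(x),\phi_i(x)),\\
&\langle H_u(t_i,x,P_i(x),Q_i(x),\phi_i(x)),\,u-\phi_i(x)\rangle\ge0\quad\text{for all }u\in U.
\end{aligned}$$
The control $u^N$ applies $\phi_i(X_{t_i})$ to (1.1) on $[t_i,t_{i+1})$.

By a solution we mean a bounded Borel solution. Under (H1), one exists when $\tau\|b_x\|<1$. Indeed, the first three lines then define $P_i$ and $Q_i$ as continuous functions of $x$ and the control value. Brouwer's theorem solves the last line, and its lexicographically least solution is Borel in $x$.

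The *explicit variant* replaces $P_i(x)$ by $\mathbb E[P_{i+1}(X')]$ inside $H_x$ and $H_u$. This gives the exact adjoint of the Euler chain; see [16] for the deterministic analogue.

Let $\mathcal L^u$ be the generator of (1.1) with constant control $u$. Differentiating $F$ gives
$$F_u=H_u(t,x,\nabla V,D^2V\sigma,u),\qquad F_x=(\partial_t+\mathcal L^u)\nabla V+H_x(t,x,\nabla V,D^2V\sigma,u),\tag{3.2}$$
with $\sigma=\sigma(t,x,u)$. A positive modulus is therefore a counterpart of (A2) in [8] that involves only the continuous problem.

### 3.2 A problem in which the control rotates the noise

Let $n=m=3$, $d=6$, $U=[-2,2]^3$ and $h=0$. Indices of vector components, basis vectors and partial derivatives are read modulo 3.

Fix two smooth profiles. The first, $\chi:\mathbb R\to[0,1]$, has compact support in $(0,1)$ and equals $1$ on $[\frac14,\frac34]$. The second, $\beta:\mathbb R\to[-1,1]$, is odd, vanishes near $0$ and equals $1$ on $[1,\infty)$. Put $K=2\|\beta''\|$.

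The parameters are $p\ge2$, $0<\eta\le\frac16$, $L\ge2$, $\lambda\ge1$, and a smooth even convex function $w$ that vanishes on $[-1,1]$. They will be chosen in this order. Set
$$k_j=3^{\lfloor\log_3j\rfloor},\qquad\delta_j=\eta^{2pj}\qquad(j\ge1).$$
Then $k_j$ is odd, $j/3<k_j\le j$, and $k_{j+1}/k_j\in\{1,3\}$. Starting from $T_1=0$, define
$$T_j'=T_j+Lk_j^{-2},\qquad T_j''=T_j'+k_j^{-2},\qquad T_{j+1}=T_j''+k_j^{-2},\qquad T=\lim_jT_j<\infty.$$

We call $[T_j,T_{j+1})$ *stage $j$*. Running backward, the scheme meets first its *transfer interval* $[T_j'',T_{j+1})$, then its *seed interval* $[T_j',T_j'')$, and last its *idle interval* $[T_j,T_j')$. Put
$$\chi_j(t)=\chi(k_j^2(t-T_j'')),\qquad\tilde\chi_j(t)=\chi(k_j^2(t-T_j')),$$
$$E_j(x)=\sin(k_jx_j)\,e_{j+1},\qquad\psi_j(x)=\sin(k_jx_j)\sin(k_{j+1}x_{j+1}).$$

Let $\rho(t)=K\delta_jk_j$ on $[T_j',T_{j+1}]$. On each idle interval with $j\ge2$, join the two neighboring values by a rescaled copy of one fixed smooth monotone step. Let $\rho=K\delta_1$ on the first idle interval, and $\rho(T)=0$.

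**Example 3.2.** The six columns of $\sigma(u)$ are $2^{-1/2}\mathbf n_a$ and $2^{-1/2}\mathbf n_a^\perp$, $a=1,2,3$, where
$$\mathbf n_a=\cos(2\lambda u_a)e_{a+1}-\sin(2\lambda u_a)e_{a+2},\qquad\mathbf n_a^\perp=\sin(2\lambda u_a)e_{a+1}+\cos(2\lambda u_a)e_{a+2}.$$
For $c\in[0,1]$, the drift and the running cost $f=f_0+F$ are given by
$$f_0(t,x)=\sum_j\eta^j\tilde\chi_j(t)\cos(2k_jx_{j+1}),\qquad b(t,x)=\sum_j\eta^j\tilde\chi_j(t)\cos(2k_jx_{j+1})E_j(x),$$
$$F(t,x,u)=\frac{c+\rho(t)}2|u|^2+\sum_{a=1}^3w(u_a)+\sum_j\delta_jk_j\chi_j(t)\psi_j(x)\beta(u_j).$$

On stage $j$, each derivative of $\rho$ and of the three series in $j$ is bounded by $\eta^j$ times a polynomial in $j$. So the data are smooth up to $t=T$, with bounds independent of $c$. Also $\sigma\sigma^\top=I$, and (H1) holds.

Let $V$ be the smooth periodic solution of $V_t+\frac12\Delta V+\langle b,\nabla V\rangle+f_0=0$ with $V(T,\cdot)=0$. Then the function $F$ of (H2) is the one just defined. Both $F$ and $F_u$ vanish at $u=0$, the matrix $F_{uu}$ is diagonal, and
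$$F_{uu}\ge\big(c+\tfrac12\rho(t)\big)I,\qquad F\ge\tfrac14\rho(t)|u|^2.\tag{3.3}$$
Hence (H2) holds with $\phi^*=0$ and $\nu=1$, and the problem has modulus $c$. Since $\rho>0$ on $[0,T)$, the optimal control $u^*=0$ is unique even when $c=0$.

### 3.3 The recursion for the example

Write $\Theta_i\varphi(x)=(G_\tau\varphi)(x+\tau b(t_i,x))$ and $B_i=(D_xb(t_i,\cdot))^\top$. The matrix $B_i$ vanishes outside the seed intervals. On the $j$-th one, $\|B_i\|\le3\eta^jk_j\le\frac12$.

**Lemma 3.3.** For Example 3.2, Scheme 3.1 has exactly one solution. If $w'(2)$ exceeds a constant independent of $N$ and $c$, then $P_i$ and $\phi_i$ are smooth and
$$F_u(t_i,x,\phi_i(x))=\lambda\omega_i(x),\qquad\omega_i(x):=(\operatorname{curl}G_\tau P_{i+1})(x+\tau b(t_i,x)).\tag{3.4}$$

**Proof.** The law of $\sigma(u)\Delta W$ does not depend on $u$. Thus $\mathbb E[P_{i+1}(X')]=\Theta_iP_{i+1}(x)$. Gaussian integration by parts gives $Q_i=\Gamma\sigma(\phi_i)$, where $\Gamma=(DG_\tau P_{i+1})(x+\tau b)$.

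Since $\partial_{u_a}\mathbf n_a=-2\lambda\mathbf n_a^\perp$ and $\partial_{u_a}\mathbf n_a^\perp=2\lambda\mathbf n_a$,
$$\operatorname{tr}(Q_i^\top\sigma_{u_a})=-\lambda\langle\mathbf n_a^\perp,(\Gamma-\Gamma^\top)\mathbf n_a\rangle=-\lambda(\Gamma_{a+2,a+1}-\Gamma_{a+1,a+2})=-\lambda\omega_{i,a}.$$
The last line of the scheme therefore says that $\phi_i(x)$ minimizes the strictly convex function $F(t_i,x,u)-\lambda\langle\omega_i(x),u\rangle$ over $U$. This determines $\phi_i$. Then $P_i$ is determined by
$$(I-\tau B_i)P_i=\Theta_iP_{i+1}+\tau\nabla f_0(t_i,\cdot)+\tau F_x(t_i,\cdot,\phi_i).\tag{3.5}$$

The function $f_x$ does not involve $c$ or $w$. So (3.5) bounds $\|P_i\|$ independently of $N$, $c$ and $w$. Put $z_i=\|DG_\tau P_{i+1}\|$. By (3.5), $\|P_i-G_\tau P_{i+1}\|\le C\tau(1+z_i)$, and Duhamel's formula gives
$$z_i\le C\tau\sum_{l>i}t_{l-i}^{-1/2}(1+z_l).$$
Lemma 2.1 yields $\|\omega_i\|\le\Lambda_0$, with $\Lambda_0$ independent of $N$, $c$ and $w$.

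If $w'(2)>\lambda\Lambda_0$, the minimizer is interior, which is (3.4). Smoothness follows from (3.3), (3.5) and the implicit function theorem. ∎

From now on $w$ is chosen as in this lemma. We next remove a gradient from $P_i$. Define
$$V_N=0,\qquad V_i=\Theta_iV_{i+1}+\tau f_0(t_i,\cdot),\qquad R_i=P_i-\nabla V_i.$$
Since $\nabla V_i=(I+\tau B_i)\Theta_i\nabla V_{i+1}+\tau\nabla f_0$, equation (3.5) becomes
$$(I-\tau B_i)R_i=\Theta_iR_{i+1}+\tau F_x(t_i,\cdot,\phi_i)+\tau^2\big(B_i\nabla f_0+B_i^2\Theta_i\nabla V_{i+1}\big),\qquad R_N=0.\tag{3.6}$$
In (3.4) we may replace $P_{i+1}$ by $R_{i+1}$.

Let $S_a$ be the isometry that sends $x_a$ to $\pi-x_a$, sends $x_{a-1}$ to $x_{a-1}+\pi$, and fixes $x_{a+1}$. Its linear part $S_a'$ changes the sign of the $a$-th coordinate. Call a vector field $R$ *equivariant* if $R(S_ax)=S_a'R(x)$ for $a=1,2,3$.

**Lemma 3.4.** Every $R_i$ is equivariant. If $t_i\ge T_j$, then $R_i$ is $2\pi/k_j$-periodic in each variable.

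**Proof.** Periodicity follows by backward induction, because $k_j$ divides $k_l$ for $l\ge j$.

All frequencies $k_j$ are odd, so each $E_j$ is equivariant. The function $f_0$ is invariant under each $S_a$, and $b$ is equivariant. The function $\psi_j$ is even under $S_j$ and odd under the other two maps. Since $\beta$ is odd and $w$ is even,
$$F(t,S_ax,-S_a'u)=F(t,x,u).$$

Suppose $P_{i+1}$ is equivariant. Then $\omega_i(S_ax)=-S_a'\omega_i(x)$, and uniqueness in (3.4) gives $\phi_i(S_ax)=-S_a'\phi_i(x)$. Hence $F_x(t_i,\cdot,\phi_i)$ is equivariant, and so is $P_i$ by (3.5). Finally, each $V_i$ is invariant, so $\nabla V_i$ is equivariant. ∎

## 4. Convergence analysis

We can now state the two main theorems.

**Theorem 4.1.** Let $\gamma\in(0,1)$. The parameters of Example 3.2, and numbers $\kappa>0$ and $N_0$, can be chosen so that the following hold for every $N\ge N_0$ and $x_0\in\mathbb R^3$.

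(i) For every $c\in[0,\tau^{1+\gamma}]$, the unique solution of Scheme 3.1 satisfies
$$J(u^N)-J(u^*)\ge\kappa.$$
In particular, the method does not converge for the fixed problem with $c=0$.

(ii) Let $c=0$. The explicit variant returns $u^*$. However, if a suitable smooth field of supremum norm at most $e^{-\kappa\sqrt N}$ is added to a single iterate $P_i$, it returns a control with cost error at least $\kappa$.

**Theorem 4.2.** Suppose (H1) and (H2) hold, and let $\gamma\in(0,1)$. There are $C,\tau_0>0$ such that, if $\tau\le\tau_0$ and the problem has modulus $c\ge\tau^{1-\gamma}$, every solution of Scheme 3.1 satisfies
$$\max_i\|P_i-\nabla V(t_i,\cdot)\|\le C\tau,\qquad\max_i\|\phi_i-\phi^*(t_i,\cdot)\|\le\frac{C\tau}c,\qquad J(u^N)-J(u^*)\le C\tau.$$
The constants depend only on $\gamma,\nu,T$, the dimensions, and finitely many of the bounds in (H1) and (H2). They do not depend on $c$.

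**Remark 4.3.** Example 3.2 meets all the hypotheses of [8, Theorem 4.4] on the data and on $\phi^*$. Its best piecewise constant feedback is zero, so the whole error comes from the recursion. For each $N$, the functions $P_i$ and $\phi_i$ belong to $C_b^\infty$. We do not assert (A2), or $C_b^4$ bounds uniform in $N$, so there is no contradiction with [8]. Theorem 4.1 shows that these hypotheses cannot both be deleted, even if strong convexity is assumed at every $t<T$.

The proofs occupy three subsections: growth of the curl in the example, stability in the general case, and the final deductions.

### 4.1 Growth of the curl

In this subsection $C$ depends only on the profiles $\chi$ and $\beta$. Write $R[t]=R_{\lceil t/\tau\rceil}$, and let $\operatorname{avg}$ be the mean over $[0,2\pi]^3$. Put
$$m_j=\delta_j+\tau\eta^{2j},\qquad\ell_j(R)=2\operatorname{avg}\langle R,E_j\rangle.$$
Then $m_{j+1}\le\eta^2m_j$. For $2\pi$-periodic $R$, we have $|\ell_j(R)|\le2\|R\|$ and $\ell_j(G_sR)=e^{-k_j^2s/2}\ell_j(R)$.

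We will pass the inequality
$$\ell_j(R[T_j'])\ge m_j/60\tag{$I_j$}$$
from large $j$ down to $j=2$. We begin with an upper bound of the same size.

**Lemma 4.4.** We have $\|\nabla V_i\|\le C\eta$ for all $i$. If $\tau k_j^2\le9$ and $t_i\ge T_j$, then $\|R_i\|\le Cm_j$.

**Proof.** The seed and transfer intervals of stage $l$ each contain at most $1+(\tau k_l^2)^{-1}$ grid points. Therefore
$$\tau\sum_i\big(\|B_i\|+\|\nabla f_0(t_i,\cdot)\|\big)\le C\sum_l\eta^lk_l\le C\eta.$$
Since $\Theta_i$ does not increase the supremum norm, this proves the first claim. It also bounds $\prod_i\|(I-\tau B_i)^{-1}\|$ by $C$.

In stage $l$, the forcing terms of (3.6) have norm at most $C\tau k_l^2m_l$ per step. Hence
$$\|R_i\|\le C\sum_{l\ge j}(1+\tau k_l^2)m_l\le Cm_j\sum_{l\ge j}(9\eta^2)^{l-j}\le Cm_j.\qquad∎$$

The idle intervals isolate one Fourier mode of the curl.

**Lemma 4.5.** Let $k=k_{j+1}$, and let $R$ be bounded, equivariant and $2\pi/k$-periodic in each variable. If $\vartheta=k^2s\ge1$, then
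$$\big|(\operatorname{curl}G_sR)_j-ke^{-\vartheta/2}\ell_{j+1}(R)\cos(kx_{j+1})\big|\le Cke^{-\vartheta}\|R\|.$$

**Proof.** Expand $R$ in the modes with frequencies $kz$, $z\in\mathbb Z^3$. Those with $|z|^2\ge2$ contribute at most
$$Ck\|R\|\sum_{|z|^2\ge2}|z|e^{-\vartheta|z|^2/2}\le Cke^{-\vartheta}\|R\|.$$

The rest of the component $\langle R,e_{a+1}\rangle$ is a constant plus one first harmonic in each variable. Each of these four terms inherits the parities of the component.

- Oddness under $S_{a+1}$, which fixes $x_{a+2}$, removes the constant and the harmonic in $x_{a+2}$.
- Evenness under $S_{a+2}$, which shifts $x_{a+1}$ by $\pi$, removes the harmonic in $x_{a+1}$.
- Evenness under $S_a$ removes $\cos(kx_a)$.

Only the fields $\sin(kx_a)e_{a+1}$ remain. Among them, only $E_{j+1}$ contributes to the $j$-th component of the curl, and its coefficient is $\ell_{j+1}(R)$. ∎

Say that *stage $j$ saturates* if, for every $t_i$ in its transfer interval,
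$$\phi_{i,j}(x)\operatorname{sgn}\cos(k_{j+1}x_{j+1})>1\qquad\text{whenever }|\cos(k_{j+1}x_{j+1})|\ge\tfrac1{10}.\tag{4.1}$$

**Lemma 4.6.** There is a choice of $\eta$, depending only on $\chi$ and $\beta$, with the following property. If $\tau k_j^2\le\frac19$, then $(I_j)$ holds in each of these cases:

(a) stage $j$ saturates;

(b) $\delta_j\le\eta\,\tau\eta^{2j}$.

**Proof.** Put $d_i=\ell_j(R_i-G_\tau R_{i+1})$. By Lemma 4.4, $\|R[T_{j+1}]\|\le Cm_{j+1}\le C\eta m_j$. Iterating the relation $\ell_j(R_i)=e^{-k_j^2\tau/2}\ell_j(R_{i+1})+d_i$ gives
$$\ell_j(R[T_j'])\ge-C\eta m_j+\sum_{T_j'\le t_i<T_{j+1}}\pi_id_i,\qquad e^{-1}\le\pi_i\le1.\tag{4.2}$$
The seed and transfer intervals each contain at most $2(\tau k_j^2)^{-1}$ grid points. On each, the corresponding cutoff equals $1$ at no fewer than $(4\tau k_j^2)^{-1}$ of them.

*The transfer interval.* Here (3.6) reads
$$R_i=G_\tau R_{i+1}+\tau\delta_jk_j\chi_j(t_i)\,\beta(\phi_{i,j})\nabla\psi_j.\tag{4.3}$$
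Thus
$$d_i=2\tau\delta_jk_jk_{j+1}\chi_j(t_i)\operatorname{avg}\big[\beta(\phi_{i,j})\cos(k_{j+1}x_{j+1})\sin^2(k_jx_j)\big].$$
These terms always contribute at least $-C\delta_j$ to (4.2).

If the stage saturates, then everywhere
$$\beta(\phi_{i,j})\cos(k_{j+1}x_{j+1})\ge|\cos(k_{j+1}x_{j+1})|-\tfrac15.$$
As $\frac2\pi-\frac15>\frac25$, we get $d_i\ge\frac25\tau k_j^2\delta_j\chi_j(t_i)$. The contribution is then at least $\delta_j/(10e)\ge\delta_j/30$.

*The seed interval.* Here $F_x=0$, and
$$R_i-G_\tau R_{i+1}=\tau^2B_i\nabla f_0+(\Theta_i-G_\tau)R_{i+1}+\tau B_iR_i+\tau^2B_i^2\Theta_i\nabla V_{i+1}.\tag{4.4}$$
Since $B_i\nabla f_0=(\partial_{j+1}f_0)\nabla b_{j+1}$,
$$\ell_j(B_i\nabla f_0)=8k_j^2\eta^{2j}\tilde\chi_j(t_i)^2\operatorname{avg}\big[\sin^2(2k_jx_{j+1})\sin^2(k_jx_j)\big]=2k_j^2\eta^{2j}\tilde\chi_j(t_i)^2.$$
So the first term of (4.4) contributes at least $\tau\eta^{2j}/(2e)\ge\tau\eta^{2j}/6$.

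The map $x\mapsto x+\tau b(t_i,x)$ is a diffeomorphism of the torus that preserves $x_j$. Its Jacobian differs from $1$ by at most $2\tau\eta^jk_j$. A change of variables gives
$$|\ell_j((\Theta_i-G_\tau)R_{i+1})|\le C\tau\eta^jk_j\|R_{i+1}\|.$$
By Lemma 4.4, each of the last three terms of (4.4) therefore has $|\ell_j|\le C\eta\,\tau k_j^2m_j$. Together they contribute at least $-C\eta m_j$.

In case (a) we have obtained
$$\ell_j(R[T_j'])\ge\frac{\delta_j}{30}+\frac{\tau\eta^{2j}}6-C\eta m_j\ge\Big(\frac1{30}-C\eta\Big)m_j.$$
In case (b), $\delta_j\le\eta m_j$, and
$$\ell_j(R[T_j'])\ge\frac{\tau\eta^{2j}}6-C\delta_j-C\eta m_j\ge\Big(\frac16-C\eta\Big)m_j.$$
Choose $\eta$ with $C\eta\le\frac1{60}$. ∎

It remains to show that the signal left by one stage saturates the next. The point is that the component of the curl read by $u_j$ almost obeys a maximum principle, even while $u_j$ produces a much larger field.

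**Lemma 4.7.** Given $p$ and $\eta$, one can choose $L$, $\lambda$ and $\varepsilon_0\in(0,\frac19]$ with the following property. If $\tau k_j^2\le\varepsilon_0$, $c\le\delta_j$ and $(I_{j+1})$ holds, then stage $j$ saturates.

**Proof.** Write $k=k_{j+1}$, so that $\tau k^2\le1$. Put $i_0=\lceil T_{j+1}/\tau\rceil$ and $\Omega_i=(\operatorname{curl}R_i)_j$.

On an idle interval, $R_i=G_\tau R_{i+1}$. Hence $R_{i_0}=G_sR[T_{j+1}']$ with $|k^2s-L|\le1$. Lemmas 4.4 and 4.5, together with $(I_{j+1})$, give
$$\Omega_{i_0}=M\big(\cos(kx_{j+1})+r(x)\big),\qquad M\ge\tfrac1{60}e^{-(L+1)/2}\eta^{2p}\delta_jk_j,\qquad\|r\|\le Ce^{-L/2}.\tag{4.5}$$
Choose $L$ so that $\|r\|\le e^{-5}/40$.

Let $t_i$ lie in the transfer interval of stage $j$. The function $\psi_j$ does not depend on $x_{j+2}$. Taking the curl of (4.3), we find
$$\Omega_i=G_\tau\Omega_{i+1}-\tau\delta_jk_j\chi_j(t_i)\,(\partial_{j+1}\psi_j)\,\beta'(\phi_{i,j})\,\partial_{j+2}\phi_{i,j}.$$
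At time $t_i$, the function $F_{u_j}$ depends only on $x_j$, $x_{j+1}$ and $u_j$. Differentiating (3.4) gives
$$F_{u_ju_j}\,\partial_{j+2}\phi_{i,j}=\lambda\,\partial_{j+2}G_\tau\Omega_{i+1},$$
and $F_{u_ju_j}\ge K\delta_jk_j/2$ by (3.3). Consequently there is a function $q_i$, with $\|q_i\|\le C\lambda k_j$, such that
$$\Omega_i(x)=(1+\tau q_i(x)\partial_{j+2})G_\tau\Omega_{i+1}(x)=\mathbb E\big[(1+q_i(x)Z_{j+2})\,\Omega_{i+1}(x+Z)\big],\tag{4.6}$$
where $Z\sim N(0,\tau I)$.

The functions $\Omega_i^0=Me^{-k^2(t_{i_0}-t_i)/2}\cos(kx_{j+1})$ do not depend on $x_{j+2}$. They therefore satisfy (4.6) with the same $q_i$. The inequality $|1+y|\le1+y+2y^4$ gives
$$\mathbb E|1+q_i(x)Z_{j+2}|\le1+C\lambda^4k_j^4\tau^2.$$
There are at most $2(\tau k_j^2)^{-1}$ steps, so
$$\|\Omega_i-\Omega_i^0\|\le e^{C\lambda^4\varepsilon_0}M\|r\|\le Me^{-5}/20,$$
provided $\varepsilon_0$ is chosen, after $\lambda$, with $e^{C\lambda^4\varepsilon_0}\le2$.

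It follows that $\omega_{i,j}=G_\tau\Omega_{i+1}$ is within $Me^{-5}/20$ of $\Omega_i^0$. Moreover $k^2(t_{i_0}-t_i)\le10$. Where $|\cos(kx_{j+1})|\ge\frac1{10}$, we conclude that
$$\omega_{i,j}\operatorname{sgn}\cos(kx_{j+1})\ge Me^{-5}/20.$$

On the other hand, $|F_{u_j}|\le c+C\delta_jk_j\le C\delta_jk_j$ for $|u_j|\le1$. By (4.5), we can choose $\lambda$, independently of $j$ and $N$, so that $\lambda Me^{-5}/20$ exceeds this bound. Since $F_{u_j}$ is increasing in $u_j$, equation (3.4) gives (4.1). ∎

### 4.2 Stability above the threshold

We return to a general problem satisfying (H1) and (H2), with modulus $c>0$. Constants now have the dependence stated in Theorem 4.2.

Let $A_l(x)=\sigma\sigma^\top(t_l,x,\phi^*(t_l,x))$. Choose $\Lambda$ so that Lemma 2.2 applies and all values of $(b,\sigma\sigma^\top)$ lie in $\mathcal K$. For a solution of Scheme 3.1, put
$$\hat P_i=P_i-\nabla V(t_i,\cdot),\qquad\hat\phi_i=\phi_i-\phi^*(t_i,\cdot),\qquad\tilde F(t,x,v)=F(t,x,\phi^*(t,x)+v),$$
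$$Y_i^{(\alpha)}(x)=\sup_{(\mu,A)\in\mathcal K}|D^\alpha\mathcal N^{\mu,A}\hat P_{i+1}(x)|,\qquad y_i=\|Y_i^{(0)}\|+\|Y_i^{(1)}\|.$$

**Lemma 4.8.** There is a constant $C_1$ such that, for small $\tau$ and $\theta_i=C_1(y_i+\tau)$,
$$\|\hat P_i\|\le\theta_i,\qquad\|\hat\phi_i\|\le\theta_i/c,\qquad0\le F(t_i,x,\phi_i(x))\le\theta_i^2/c.\tag{4.7}$$
If $\theta_i/c<\nu$, then also $|F_u(t_i,x,\phi_i(x))|\le\theta_i$, and $\hat P_i=\mathcal T_i\hat P_{i+1}+\tau s_i$ with
$$|s_i|\le C\theta_i+\xi_i,\qquad\xi_i(x):=|\tilde F_x(t_i,x,\hat\phi_i(x))|+C|\hat\phi_i(x)|\,Y_i^{(2)}(x).\tag{4.8}$$

**Proof.** Fix $x$ and $u=\phi_i(x)$, and evaluate $b$, $\sigma$ and $A=\sigma\sigma^\top$ at $(t_i,x,u)$. Taylor expansion and Gaussian integration by parts give
$$\mathbb E\nabla V(t_{i+1},X')=\nabla V+\tau(\partial_t+\mathcal L^u)\nabla V+O(\tau^2),$$
$$Q_i=D^2V\sigma+(D\mathcal N^{b,A}\hat P_{i+1})\sigma+O(\tau).$$
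The functions $H_x$ and $H_u$ are affine in $(P,Q)$, with bounded coefficients. By (3.2),
$$\hat P_i=\mathcal N^{b,A}\hat P_{i+1}+\tau F_x(t_i,x,u)+\tau\,O(|\hat P_i|+y_i+\tau).\tag{4.9}$$
As $F_x$ is bounded, this gives $|\hat P_i|\le C(y_i+\tau)$.

By (3.2) again, the vector $H_u$ in the scheme equals $F_u+\zeta$, where $|\zeta|\le\theta_i$ if $C_1$ is large enough. Test the variational inequality with $\phi^*$. Since $F$ and $F_u$ vanish at $\phi^*$, convexity gives
$$\max\{c|\hat\phi_i|^2,\ F\}\le\langle F_u,\hat\phi_i\rangle\le\theta_i|\hat\phi_i|.$$
This proves (4.7).

If $\theta_i/c<\nu$, then $u$ is interior and $F_u=-\zeta$. Hence $|F_x|\le|\tilde F_x|+C\theta_i$. Next, $|A-A_i(x)|\le C|\hat\phi_i|$. Differentiating $\mathcal N$ along the segment from $(0,A_i(x))$ to $(b,A)$ in $\mathcal K$, we obtain
$$|\mathcal N^{b,A}\hat P_{i+1}(x)-\mathcal T_i\hat P_{i+1}(x)|\le C\tau\big(Y_i^{(1)}+|\hat\phi_i|Y_i^{(2)}\big)(x).$$
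Inserting both bounds in (4.9) proves (4.8). ∎

**Lemma 4.9.** If $c\ge\tau^{1-\gamma}$ and $\tau$ is small, then $\theta_i\le C\tau$ for every $i$.

**Proof.** We prove by backward induction that
$$\theta_l/c<\nu,\qquad\|\xi_l\|_*\le\tau/\log N.\tag{4.10}$$
Suppose (4.10) holds for $i<l\le N-1$. This is vacuous when $i=N-1$.

Since $\hat P_N=0$, for each $j\ge i$ we have $\hat P_{j+1}=\tau\sum_{l>j}\mathcal S_{j+1,l}s_l$. Lemma 2.2 and (4.8) give
$$y_j\le C\tau\sum_{l>j}\Big(t_{l-j}^{-1/2}(y_l+\tau)+t_{l-j}^{-1}\|\xi_l\|_*\Big)\le C\tau+C\tau\sum_{l>j}t_{l-j}^{-1/2}y_l.$$
By Lemma 2.1, $\theta_j\le C_2\tau$ for all $j\ge i$, where $C_2\ge1$ is independent of $i$, $N$ and $c$. In particular $\|s_l\|_*\le C\tau$ for $l>i$. The case $\alpha=2$ of Lemma 2.2 then yields
$$\|Y_i^{(2)}\|_*\le C(\log N)\,\tau\sum_{l>i}t_{l-i}^{-1}\|s_l\|_*\le C\tau\log^2N.$$

Now set
$$\theta=C_2\tau,\qquad\epsilon=C_2\tau^\gamma,\qquad\varrho=\tau^{\gamma/2},\qquad q=\lceil4/\gamma\rceil.$$
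For small $\tau$ we have $\theta_i/c\le\epsilon\le\varrho<\min(1,\nu)$ and $\varrho^q\le\tau^2\le\epsilon\theta$. By Lemma 4.8, the hypotheses of Lemma 2.3 hold for $\Phi=\tilde F(t_i,\cdot,\cdot)$ and $v=\hat\phi_i$. Therefore
$$\|\xi_i\|_*\le C\tau^{1+\gamma/2}+C\tau^{1+\gamma}\log^2N.$$
This is at most $\tau/\log N$ once $\tau\le\tau_0$, with $\tau_0$ independent of $i$ and $c$. The induction is complete, and it has given $\theta_i\le C_2\tau$ for all $i$. ∎

### 4.3 Proof of the main results

**Proof of Theorem 4.1.** Take $p=2+1/\gamma$, so that $p/(p-1)<1+\gamma$. Choose $\eta$ by Lemma 4.6, then $L,\lambda,\varepsilon_0$ by Lemma 4.7, and last $w$ by Lemma 3.3. None of the earlier choices depends on $w$.

(i) Let $j_0$ be the least $j$ with $\eta^{2(p-1)j}\le\eta\tau$. Then $j_0\to\infty$ and $j_0=O(\log N)$. So for large $N$ we have $j_0\ge2$ and $\tau k_j^2\le\varepsilon_0$ for all $j\le j_0$. Lemma 4.6(b) gives $(I_{j_0})$.

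For $j<j_0$ and large $N$,
$$\delta_j>(\eta\tau)^{p/(p-1)}\ge\tau^{1+\gamma}\ge c.$$
Applying Lemmas 4.7 and 4.6(a) alternately, we find that stages $j_0-1,\dots,1$ all saturate.

The transfer interval of stage 1 is $[L+1,L+2)$, and $k_1=k_2=1$. On it, $\rho=K\delta_1$, and $|\phi_i(x)|>1$ wherever $|\cos x_2|\ge\frac1{10}$. Also $b=0$ and $\sigma\sigma^\top=I$ there. By Lévy's theorem, $X_t-X_{L+1}$ is a Brownian motion on this interval, independent of $X_{L+1}$.

Hence there is an absolute constant $\kappa_0>0$ such that
$$\mathbb P\big(|\cos(X_{t_i})_2|\ge\tfrac1{10}\big)\ge\kappa_0\qquad\text{for }L+\tfrac32\le t_i\le L+2-\tau.$$
By (3.1) and (3.3),
$$J(u^N)-J(u^*)\ge\tfrac14K\delta_1\kappa_0\big(\tfrac12-2\tau\big),$$
which proves (i).

(ii) For the explicit variant, the equation for $\phi_i$ is unchanged, and (3.6) is replaced by
$$R_i=(I+\tau B_i)\Theta_iR_{i+1}+\tau F_x(t_i,\cdot,\phi_i).$$
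If $R_{i+1}=0$, then $\omega_i=0$, $\phi_i=0$ and $R_i=0$. So the unperturbed recursion returns $u^*$.

Put $j_1=\lfloor\sqrt{\varepsilon_0/\tau}\rfloor$. Add the equivariant field $\delta_{j_1}E_{j_1}$ to $P_i$ at the index $i=\lceil T_{j_1}'/\tau\rceil$. Its norm is $\eta^{2pj_1}$, which is at most $e^{-\kappa\sqrt N}$ for a suitable $\kappa$ and large $N$.

This field and its gradient are bounded by $1$. The proof of Lemma 3.3 therefore applies to the perturbed recursion with a larger $\Lambda_0$, and we choose $w$ to cover both recursions.

Redefine $m_j=\delta_j$. For $j\le j_1$, Lemmas 3.4 and 4.4 hold with the same proofs, since the perturbation is a forcing term of size $m_{j_1}$ in stage $j_1$. For $j<j_1$, Lemma 4.7 is unchanged. So is Lemma 4.6(a): in (4.4) the two terms with $\tau^2$ disappear, and $\tau B_iR_i$ becomes $\tau B_i\Theta_iR_{i+1}$, which obeys the same bound.

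The inequality $(I_{j_1})$ holds by construction, and $\tau k_j^2\le\varepsilon_0$ for $j\le j_1$. Thus stage 1 saturates, and the cost estimate of (i) applies. ∎

**Proof of Theorem 4.2.** The first two estimates follow from (4.7) and Lemma 4.9. These also give
$$F(t_i,x,\phi_i(x))\le C\tau^2/c\le C\tau.$$
On $[t_i,t_{i+1})$ the control $u^N$ is constant. Itô's formula therefore gives
$$\mathbb EF(t,X_t,u_t^N)\le\mathbb EF(t_i,X_{t_i},\phi_i(X_{t_i}))+C\tau\le C\tau.$$
Integrate in time and use (3.1). ∎

## 5. Conclusion

Smooth data, uniform ellipticity, a smooth optimal feedback and unique solvability of every step do not make the discrete recursive method converge. The explicit variant is exact on our example, but a single perturbation of size $e^{-\kappa\sqrt N}$ restores the failure.

Under (H1) and (H2), the hypotheses of [8] on the numerical solution can be replaced by the condition $c\ge\tau^{1-\gamma}$ on the problem itself. They cannot be replaced by $c\ge\tau^{1+\gamma}$. The critical exponent is therefore $1$.

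We have not decided the endpoint $c\asymp\tau$. The example uses three state variables and a controlled diffusion matrix, and we make no claim of failure in lower dimensions or with uncontrolled noise.

## References

[1] K. Andersson, A. Andersson and C. W. Oosterlee, Convergence of a robust deep FBSDE method for stochastic control, arXiv:2201.06854.

[2] G. Backus, A class of self-sustaining dissipative spherical dynamos, *Ann. Physics* 4 (1958).

[3] M. P. Coiculescu and S. Palasek, Non-uniqueness of smooth solutions of the Navier–Stokes equations from critical data, arXiv:2503.14699.

[4] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[5] Y. Fu, W. Zhao and T. Zhou, Highly accurate numerical schemes for stochastic optimal control via FBSDEs, *Numer. Math. Theory Methods Appl.* 13 (2020).

[6] B. Gong, W. Liu, T. Tang, W. Zhao and T. Zhou, An efficient gradient projection method for stochastic optimal control problems, *SIAM J. Numer. Anal.* 55 (2017).

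[7] J. Dixon and S. McKee, Weakly singular discrete Gronwall inequalities, *Z. Angew. Math. Mech.* 66 (1986). (General form of Lemma 2.1.)

[8] M. Hu and L. Jiang, An effective discrete recursive method for stochastic optimal control problems, arXiv:2007.06266.

[9] Z. Huang, B. Negyesi and C. W. Oosterlee, Convergence of the deep BSDE method for stochastic control problems formulated through the stochastic maximum principle, arXiv:2401.17472.

[10] E. R. Jakobsen, A. Picarelli and C. Reisinger, Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems, arXiv:1901.01193.

[11] V. Konakov and E. Mammen, Local limit theorems for transition densities of Markov chains converging to diffusions, *Probab. Theory Related Fields* 117 (2000).

[12] N. V. Krylov, Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies, *Electron. J. Probab.* 4 (1999).

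[13] K. Miller, Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with Hölder continuous coefficients, *Arch. Rational Mech. Anal.* 54 (1974).

[14] B. Negyesi, Z. Huang and C. W. Oosterlee, Generalized convergence of the deep BSDE method: a step towards fully-coupled FBSDEs and applications in stochastic control, arXiv:2403.18552.

[15] K. Rowan, A subsequentially fast dynamo on $\mathbb T^3$, arXiv:2505.23936.

[16] J. M. Sanz-Serna, Symplectic Runge–Kutta schemes for adjoint equations, automatic differentiation, optimal control, and more, *SIAM Rev.* 58 (2016).

[17] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, *Math. Ann.* 264 (1983).

[18] X. Zhang, Convergence and sharp rates for adaptive time discretization of fully coupled forward–backward SDEs, arXiv:2612.34219.
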